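# Unconditional Quantile Regression with a Misspecified Logit: Exactness and Distortion in Linear Models

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The RIF-logit estimator of the unconditional quantile partial effect (UQPE), like its renewable version for streaming data, assumes a logit model for the probability of exceeding the quantile. We ask what it estimates in a linear model with independent errors, where this assumption usually fails. Suppose the covariates have all moments, and the error density is bounded and is continuous and positive on an interval that carries all its mass. We prove that the population RIF-logit equals the UQPE for all quantile levels and all slope vectors if and only if the errors are logistic or the covariates are normal. When covariates and errors have log-concave densities, we also bound the distortion, in any dimension. The effect of a covariate that is independent of the others is recovered within an absolute constant factor at every level $\tau$, whereas RIF-OLS can be wrong by an arbitrarily large factor. For dependent covariates, the standardized length of the effect vector is recovered within a factor of order $\log\{1/\min(\tau,1-\tau)\}$. This order is attained with two covariates.

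**KEYWORDS:** Average partial effect; Log-concavity; Logistic regression; Misspecification; Unconditional quantile regression

## 1. Introduction

Unconditional quantile regression, due to Firpo, Fortin, and Lemieux (2009), measures how a quantile of an outcome responds to a small shift in the covariates. It is computed by regressing the recentered influence function (RIF) of the quantile on the covariates, either by least squares (RIF-OLS) or through a logit model (RIF-logit). Jiang and Yu (2024) developed a renewable RIF-logit estimator for streaming data. Their theory assumes that the logit model is correct. It is incorrect in all their simulation designs, and yet their estimates approach the true effect. We therefore ask exactly when the logit assumption can be dropped, and how large the error can be otherwise.

The closest results concern average partial effects in binary response models. With normal covariates, least squares recovers these effects (Stoker 1986). Li et al. (2022) showed that a misspecified logit does so with one normal covariate, although a misspecified probit does not. Santos Silva and Winkelmann (2024) study the analogous question for exponential regressions. Under a linear conditional mean condition, the fitted slopes are proportional to the true ones (Ruud 1983; Li and Duan 1989; Chang, Park, and Yan 2026), but this leaves the size of the effect open.

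Beyond these cases the evidence comes mainly from simulations, such as those of Cramer (2007) and Chen, Martin, and Wooldridge (2026). The latter remark that a general theory seems to be lacking even for least squares. Alejo et al. (2024) and Kato and Sasaki (2026) avoid the logit by modeling conditional quantiles instead.

Three obstacles stand in the way of an answer.

First, a converse to the normal case must hold for a fixed error law. We cannot choose the errors so as to expose non-normal covariates, and must exclude every accidental cancellation between the two laws. We show that exactness forces the error distribution to solve two nonlinear differential equations, whose only common solutions are logistic.

Second, the logit fit has no closed form, and at extreme quantiles the effect is a ratio of small quantities. We show that under log-concavity the two moments matched by the logit determine the average derivative up to a constant factor.

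Finally, with dependent covariates the fitted and true indices can point in different directions. We compare them in the plane that they span, which removes the dimension from the bounds.

Our contributions, for linear models with independent errors, are the following.

(i) Under moment and continuity conditions, RIF-logit is exact for all slopes and quantiles only if the errors are logistic or the covariates are normal. Sufficiency is the familiar consequence of Stein's (1981) identity. Necessity is, to our knowledge, new.

(ii) Under log-concavity, the effect of a covariate that is independent of the others is correct up to an absolute factor, uniformly over quantiles. RIF-OLS has no such property.

(iii) Under log-concavity alone, the worst distortion of the standardized length of the effect vector is exactly of logarithmic order in the tail probability.

Section 2 describes the motivating simulation, and Section 3 defines the quantities we study. Section 4 states the main results, Section 5 gives examples that mark their limits, and Section 6 concludes. Proofs are in the Appendix.

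## 2. Motivating Example

Jiang and Yu (2024, sec. 5) generate $Y=1+X_1-2X_2+X_3+\varepsilon$ with standard normal covariates and $N(0,1)$, $t(3)$ or $\chi^2(1)$ errors. The true effect is $(1,-2,1)^\top$ at every quantile.

None of these errors gives a logit model. With $\chi^2(1)$ errors, the exceedance probability even equals one on a half-space. Nevertheless, with five million observations, the root mean square errors in their Tables 3–5 all lie between 0.0014 and 0.0036.

This accuracy is explained by the normal covariates. Corollary 4.1 shows that with any bounded covariates, and the same normal or $t(3)$ errors, the method is asymptotically biased for almost all slopes and quantile levels.

## 3. Standard Unconditional Quantile Regression

Consider the model

$$Y=X^\top\beta+\varepsilon, \tag{3.1}$$

where $X\in\mathbb R^p$ has a nonsingular covariance matrix $\Sigma$. The error $\varepsilon$ is independent of $X$, has density $f_\varepsilon$, and absorbs the intercept. Let $q_\tau$ be the $\tau$th quantile of $Y$, and let $f_Y(q)=Ef_\varepsilon(q-X^\top\beta)$. Whenever $f_Y(q_\tau)>0$,

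$$\mathbf{UQPE}_\tau=\frac{E\{\nabla_xP(Y>q_\tau\mid X)\}}{f_Y(q_\tau)}=\beta .$$

Let $\Lambda(t)=1/(1+e^{-t})$. The population logit fit $(a,b)$ maximizes the expected logistic log-likelihood of $I(Y>q_\tau)$. Equivalently, it solves

$$E\left[\binom{1}{X}\{I(Y>q_\tau)-\Lambda(a+X^\top b)\}\right]=0. \tag{3.2}$$

By strict concavity there is at most one solution. There is one unless the values of $X$ with $0<P(Y>q_\tau\mid X)<1$ lie almost surely in a hyperplane. The population RIF-logit and RIF-OLS effects are

$$\mathbf L_\tau=\frac{b\,E\Lambda'(a+X^\top b)}{f_Y(q_\tau)},\qquad
\mathbf O_\tau=\frac{\Sigma^{-1}\operatorname{cov}\{X,I(Y>q_\tau)\}}{f_Y(q_\tau)}. \tag{3.3}$$

If the quantile and the density are estimated consistently, the full-data RIF-logit estimator converges in probability to $\mathbf L_\tau$, by the usual argument for concave criteria (Newey and McFadden 1994, Theorem 2.7). So does any renewable estimator that is asymptotically equivalent to it. All our results concern this limit.

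We call RIF-logit *exact at $\beta$* if $\mathbf L_\tau$ exists and equals $\beta$ for every $\tau\in(0,1)$ with $f_Y(q_\tau)>0$.

## 4. Analysis without the Logit Assumption

### 4.1. When RIF-Logit Is Exact

We use two conditions.

**C1.** $X$ has finite moments of all orders.

**C2.** The density $f_\varepsilon$ is bounded. It is continuous and positive on an open interval, possibly unbounded, and is zero elsewhere.

*Remark 4.1.* The covariates may be dependent or discrete, and $f_\varepsilon$ need not be differentiable. Condition C2 covers normal, Student, Laplace, uniform and exponential errors.

**Theorem 4.1.** *Assume model (3.1) and conditions C1 and C2, and fix $v\ne0$. The following are equivalent.*

*(i) RIF-logit is exact at $sv$ for every real $s$.*

*(ii) RIF-logit is exact at $s_nv$ for some sequence of nonzero $s_n\to0$.*

*(iii) Either $\varepsilon$ is logistic, with any location and scale, or $v^\top X$ is normal and $E(X\mid v^\top X)$ is affine in $v^\top X$.*

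*In particular, RIF-logit is exact at every $\beta$ if and only if $\varepsilon$ is logistic or $X$ is multivariate normal.*

The proof that (iii) implies (i) does not use C2, so it covers all three designs of Section 2. The converse shows that a linear conditional mean, which suffices for the direction of $\beta$, does not suffice for the size of the effect. For analytic error densities, failure is typical.

**Corollary 4.1.** *In model (3.1), let $X$ be bounded. Let $f_\varepsilon$ be bounded, positive and real analytic on $\mathbb R$, and not logistic. Then $\mathbf L_\tau\ne\beta$ for Lebesgue almost every $(\beta,\tau)$.*

### 4.2. Distortion of a Single Effect

To bound the error when exactness fails, we replace C1 and C2 by a shape condition.

**C3.** $X$ and $\varepsilon$ have log-concave densities.

*Remark 4.2.* Normal, logistic, uniform, exponential, Laplace and Gumbel densities are log-concave. Condition C3 imposes no symmetry and does not restrict the signal-to-noise ratio.

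**Theorem 4.2.** *Assume model (3.1) and condition C3. Write $X=(X_1,W^\top)^\top$, and suppose that $X_1-W^\top\gamma$ is independent of $W$ for some vector $\gamma$. (This is no restriction if $p=1$.) If $\beta_1=0$, then $\mathbf L_{\tau,1}=0$. Otherwise*

$$C^{-1}\le \mathbf L_{\tau,1}/\beta_1\le C\qquad\text{for all }\tau\in(0,1),$$

*where $C$ is an absolute constant.*

The constant does not depend on $\tau$, $p$, $\beta$ or the two distributions.

### 4.3. Distortion with Dependent Covariates

Let $\|b\|_\Sigma=(b^\top\Sigma b)^{1/2}$ and $\lambda_\tau=\log\{1/\min(\tau,1-\tau)\}$.

**Theorem 4.3.** *Assume model (3.1), condition C3 and $\beta\neq0$. For an absolute constant $C$,*

$$\frac1{C\lambda_\tau}\le\frac{\|\mathbf L_\tau\|_\Sigma}{\|\beta\|_\Sigma}\le C\lambda_\tau\qquad\text{for all }\tau\in(0,1).$$

*Remark 4.3.* Replacing $Y$ by $h(Y)$, with $h$ smooth and $h'>0$, multiplies both $\mathbf L_\tau$ and $\mathbf{UQPE}_\tau$ by $h'(q_\tau)$. The comparisons therefore extend to transformation models, in which the effect varies with $\tau$. Since $f_Y(q_\tau)$ cancels, they also apply to logit average partial effects in binary choice models.

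## 5. Examples

### 5.1. Comparison with RIF-OLS

Take $p=1$, $\beta=1$, $X\sim U(0,1)$ and $\varepsilon\sim U(0,\sigma)$ with $\sigma\le1$. For $q=q_\tau\le\sigma$, we have $\tau=q^2/(2\sigma)$, $f_Y(q)=q/\sigma$ and $E(X\mid Y\le q)=q/3$. Hence

$$\mathbf O_\tau=3q-2q^2 .$$

This is 0.38 when $\sigma=1$ and $\tau=0.01$, and it is below $6\tau$ when $\sigma=2\tau$.

Now let $X$ be standard exponential and $\sigma=1$. Since $E\{(X-1)I(X>x)\}=xe^{-x}$ for $x\ge0$, we obtain $\mathbf O_\tau\ge q_\tau-1\to\infty$ as $\tau\to1$.

Theorem 4.2 applies to both examples, so $\mathbf L_\tau$ stays between two positive absolute constants.

### 5.2. Limits of the Bounds

**Theorem 5.1.** *(i) For $p=1$, there are sequences of models satisfying C3, and of quantile levels, along which $\mathbf L_\tau/\beta\to3/2$. There are others along which $\mathbf L_\tau/\beta\to1/2$.*

*(ii) For $p=2$, there are models satisfying C3 and levels $\tau_n\to1$ for which $\|\mathbf L_{\tau_n}\|_\Sigma/\|\beta\|_\Sigma\ge c\lambda_{\tau_n}$, with $c>0$ fixed.*

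*(iii) Let $X$ have density $3x^2$ on $(0,1)$, let $\beta=-1$, and let $\varepsilon/\sigma\sim t(3)$. Then $\mathbf L_\tau/\beta$ can be made arbitrarily close to zero by the choice of $\sigma$ and $\tau$.*

By (i), the constant in Theorem 4.2 is at least two. By (ii), the upper bound in Theorem 4.3 has the right order. By (iii), the condition on the errors in C3 cannot be removed.

## 6. Discussion

In linear models satisfying C1 and C2, RIF-logit is exact for all slopes in just two cases, so simulations with normal covariates cannot reveal its specification bias. Under log-concavity, that bias is much better controlled in the tails than the bias of RIF-OLS. This supports the logit version when extreme quantiles matter.

Several questions remain. We have not optimized the constants, and those given by our proofs are large. We conjecture that the exact range for $p=1$ has endpoints $1/2$ and $3/2$. Theorem 4.3 controls the length of the effect vector but not its direction, and only its upper bound is shown to be sharp. Theorem 4.1 does not exclude exactness at particular slopes. Finally, we have not studied the sampling distribution of the renewable estimator under misspecification.

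## Appendix: Proofs

### A.1. Proofs of Theorem 4.1 and Corollary 4.1

Let $G$ and $g$ be the distribution function and density of $-\varepsilon$, and let $J$ be the interval where $g>0$. Centering $X$ only shifts $Y$, so assume $EX=0$. Scale $v$ so that $S=v^\top X$ has variance one. For $\beta=sv$ and $c=-q_\tau$,

$$P(Y>q_\tau\mid X)=G(c+sS),\qquad f_Y(q_\tau)=Eg(c+sS).$$

**(iii) implies (i).** For logistic errors the logit model is correct, and (3.3) gives $\mathbf L_\tau=\beta$. In the other case, let $\Lambda(a+b_0S)$ be the logit fit on $(1,S)$, and put $r(y)=G(c+sy)-\Lambda(a+b_0y)$. Then $Er(S)=E\{Sr(S)\}=0$. As $E(X\mid S)$ is affine, $(a,b_0v)$ solves (3.2). Stein's identity gives $Er'(S)=E\{Sr(S)\}=0$, which says that $\mathbf L_\tau=sv$.

Clearly (i) implies (ii).

**(ii) implies (iii).** Assume (ii), and suppose that the second alternative in (iii) fails. We show that $G$ is logistic. Throughout, $s\to0$ along the given sequence.

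*Step 1: a nonzero cumulant.* For a real linear function $Z$ of $X$, define joint cumulants $\kappa_j$ by

$$E(ZS^n)=\sum_{j=1}^n\binom nj\kappa_jES^{n-j},\qquad n\ge1.$$

Suppose that $\kappa_j=0$ for all $j\ge2$ and all $Z$. Taking $Z=S$ shows that $S$ has normal moments and so is normal. Then $E\{(Z-\kappa_1S)S^n\}=0$ for all $n\ge0$. Polynomials are dense in Gaussian $L^2$, so $E(Z\mid S)=\kappa_1S$, contrary to our supposition.

Hence we can fix $Z$ for which there is a smallest $k\ge2$ with $\kappa_k\ne0$. For smooth $\phi$ with bounded derivatives, uniformly in $c$,

$$E\{Z\phi(c+sS)\}=\sum_{j=1}^n\frac{\kappa_js^j}{j!}E\phi^{(j)}(c+sS)+O(|s|^{n+1}). \tag{A.1}$$

This is the standard cumulant expansion (see Barbour 1986). It is exact for polynomials of degree $n$ by the definition of $\kappa_j$, and Taylor's theorem with C1 bounds the remainder.

*Step 2: the first differential equation.* For $c\in J$, put

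$$t=\Lambda^{-1}\{G(c)\},\qquad w=dt/dc=g(c)/\Lambda'(t)>0.$$

Let $c$ range over a compact subset of $J$. For small $s$, $f_Y$ is positive near $-c$, so $-c$ is a quantile at which exactness applies. Thus $b=s\omega v$ for a scalar $\omega$, and

$$\begin{aligned}
EG(c+sS)&=E\Lambda(a+s\omega S),\\
Eg(c+sS)&=\omega E\Lambda'(a+s\omega S),\\
E\{ZG(c+sS)\}&=E\{Z\Lambda(a+s\omega S)\}.
\end{aligned} \tag{A.2}$$

The map $(a,b)\mapsto E\{(1,X^\top)^\top\Lambda(a+X^\top b)\}$ is injective with nonsingular derivative, so $(a,b)\to(t,0)$. The second line of (A.2) then gives $\omega\to w$. Both limits are locally uniform in $c$.

Put $R_s\phi(c)=E\{Z\phi(c+sS)\}-s\kappa_1E\phi'(c+sS)$. By (A.2), and (A.1) applied to $\Lambda$,

$$s^{-k}R_sG(c)=s^{-k}R_{s\omega}\Lambda(a)\to\kappa_kw^k\Lambda^{(k)}(t)/k!$$

locally uniformly. For $\chi\in C_c^\infty(J)$, apply (A.1) to $\phi(y)=\int\chi(c)G(c+y)\,dc$. This gives

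$$s^{-k}\int\chi\,R_sG=s^{-k}R_s\phi(0)\to\frac{(-1)^k\kappa_k}{k!}\int\chi^{(k)}G .$$

Therefore, in the sense of distributions on $J$,

$$G^{(k)}=w^k\Lambda^{(k)}(t). \tag{A.3}$$

The right side is continuous, so $G\in C^k(J)$. The right side is also an analytic function of $(G,G')$, and $k\ge2$. Thus $G$ solves an analytic differential equation and is real analytic on $J$.

*Step 3: the second differential equation.* The map $c\mapsto t$ takes $J$ onto $\mathbb R$. Use a dot for $d/dt$, evaluate derivatives of $\Lambda$ at $t$ unless an argument is shown, and put

$$z=\dot w/w,\qquad P=\Lambda^{(k)},\qquad D_j=G^{(j)}(c)-w^j\Lambda^{(j)}.$$

Differentiation gives $D_{j+1}=w\dot D_j+jw^{j+1}z\Lambda^{(j)}$. Starting from $D_0=D_1=0$, and from $D_k=0$, we find

$$D_2=w^2z\Lambda',\qquad D_3=w^3\{(\dot z+2z^2)\Lambda'+3z\Lambda''\},\qquad D_{k+1}=kw^{k+1}zP,$$

$$D_{k+2}=w^{k+2}\left[kP\{\dot z+(k+1)z^2\}+(2k+1)z\dot P\right].$$

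Fix $c$, and replace $G$ by a smooth function with bounded derivatives that agrees with it near $c$. By C1 and the boundedness of $g$, this changes (A.2) by $O(|s|^N)$ for every $N$. Put

$$\Delta_j=EG^{(j)}(c+sS)-\omega^jE\Lambda^{(j)}(a+s\omega S).$$

Then $\Delta_0$ and $\Delta_1$ are $O(|s|^N)$. The last line of (A.2), together with (A.1), gives

$$\sum_{j=k}^{k+2}\kappa_js^j\Delta_j/j!=O(|s|^{k+3}). \tag{A.4}$$

Since $ES=0$, the equations for $\Delta_0$ and $\Delta_1$ give $a=t+s^2a_1/2$ and $\omega=w(1+s^2w_1/2)$, with $a_1$ and $w_1$ bounded. Taylor expansion now yields

$$\Delta_j=D_j+\frac{s^2}2\left\{D_{j+2}-a_1w^j\Lambda^{(j+1)}-jw_1w^j\Lambda^{(j)}\right\}+O(|s|^3).$$

The cases $j=0$ and $j=1$ give

$$a_1=w^2z+O(|s|),\qquad w_1=w^2(\dot z+2z^2+2z\Lambda''/\Lambda')+O(|s|).$$

Substituting these in the case $j=k$,

$$\Delta_k=\frac{s^2}2\,kw^{k+2}z\left\{(k-1)zP+2\dot P-2P\Lambda''/\Lambda'\right\}+O(|s|^3).$$

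If $z\equiv0$, then $t$ is affine in $c$ and $G$ is logistic. Suppose instead that $z\not\equiv0$, so that its zeros are isolated. The coefficient of $s^{k+2}$ in (A.4) must vanish, and $\Delta_{k+1}$ has no term linear in $s$. Put $A=2\kappa_{k+2}/\{(k+1)(k+2)\kappa_k\}$ and $\rho=2+1/k$. After division by $kw^{k+2}zP$, we obtain

$$A\left\{\frac{\dot z}z+(k+1)z+\rho\frac{\dot P}P\right\}+(k-1)z+2\frac{\dot P}P-2\frac{\Lambda''}{\Lambda'}=0. \tag{A.5}$$

*Step 4: the two equations are incompatible.* We have $\Lambda^{(j)}=Q_j(\Lambda)$, where $Q_1(y)=y(1-y)$ and $Q_{j+1}=Q_1Q_j'$. By Rolle's theorem and induction, $Q_k$ has $k-1$ simple roots in $(0,1)$. Thus $P$ has a simple real zero.

Let $d\ge0$ be the order to which $z$ vanishes there. Taking residues in (A.5) gives $A(d+\rho)+2=0$. Hence $A\ne0$, and (A.5) becomes

$$\frac{\dot z}z+Bz-d\frac{\dot P}P+(d+\rho)\frac{\Lambda''}{\Lambda'}=0,\qquad B=2-\frac{(k-1)(d+1/k)}2 .$$

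Here $B<2$. Also $B\ne0$, because $2B$ is not an integer. Integration and analytic continuation give

$$\frac{d}{dt}w^B=C_0\,(P/\Lambda')^d(\Lambda')^{-\rho}\quad\text{on }\mathbb R,\qquad C_0\ne0.$$

As $t\to-\infty$, we have $P\sim\Lambda'\sim e^t$. It follows that $w\sim C_1e^{\alpha t}$, where $C_1>0$ and $\alpha=-\rho/B$.

If $0<B<2$, then $\alpha<-1$, so $g=w\Lambda'\to\infty$. This contradicts C2.

If $B<0$, then $\alpha>0$, and $c\to-\infty$ because $dc/dt=1/w$. We claim that

$$G^{(j)}\sim w^je^t\Big/\prod_{i=j}^{k-1}(1+i\alpha),\qquad j=k,\dots,1.$$

For $j=k$ this is (A.3). If it holds for $j+1$, then $dG^{(j)}/dt=G^{(j+1)}/w$ is asymptotic to a multiple of $e^{(1+j\alpha)t}$. So $G^{(j)}$ has a finite limit as $c\to-\infty$, and this limit is zero because $G$ is bounded. Integration proves the claim for $j$.

At $j=1$ the product exceeds one, which contradicts $G'=w\Lambda'\sim we^t$. Hence $z\equiv0$, and (iii) holds.

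The last assertion of the theorem follows because $X$ is normal exactly when every $v^\top X$ is normal. ∎

*Proof of Corollary 4.1.* The fit exists because $0<G<1$. Since $X$ is bounded, the expectations defining it are real analytic in $(\beta,q,a,b)$. By the analytic implicit function theorem, $\mathbf L_\tau-\beta$ is real analytic in $(\beta,\tau)\in\mathbb R^p\times(0,1)$. By Theorem 4.1 it is not identically zero, so its zero set is null. ∎

### A.2. A Lemma on Log-Concave Laws

In Sections A.2 and A.3, the symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants. We use the following facts (Lovász and Vempala 2007, sec. 5; for the exponential envelope in F3, Kim and Samworth 2016).

**F1.** Marginals and convolutions of log-concave densities are log-concave. The distribution and survival functions of a log-concave density on $\mathbb R$ are log-concave.

**F2.** A log-concave law on $\mathbb R$ has mass at least $1/e$ on each side of its mean. If $S$ has such a law with mean 0, variance 1 and density $f$, then $f\le1$, $f(0)\ge1/8$ and $P(|S|>y)\le e^{1-y}$.

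**F3.** A log-concave density $\varphi$ on $\mathbb R^2$ with mean 0 and identity covariance satisfies $\varphi(x)\gtrsim1$ for $|x|\le1/9$. It also satisfies $\varphi(x)\lesssim e^{-c|x|}$ everywhere, for an absolute $c>0$.

**Lemma A.1.** *Let $S$ have a log-concave density $f$ with mean 0 and variance 1. Write $F$ for its distribution function and $\bar F=1-F$. Let $m$ be a distribution function with a log-concave density $m'$, and suppose that $u=Em(S)\in(0,1/2]$. Put*

$$\theta=Em'(S)/u,\qquad\bar s=E\{Sm(S)\}/u,\qquad H=f(\bar s)/\bar F(\bar s).$$

*Then $\theta>0$ and $0<\bar s\le2+\log(1/u)$. Moreover:*

*(a) $|E\{Zm(S)\}|\le u\theta(26+\bar s)$ for every log-concave $Z$ with mean 0 and variance 1, whatever its dependence on $S$;*

*(b) $\theta\asymp H\min(1,\bar s)$;*

*(c) $m>0$ and $m'/m\le2e\theta$ on $[\bar s-1/\{2e(1+\theta)\},\infty)$.*

*Proof.* The support of $S$ is an interval and $0<u<1$, so $P\{0<m(S)<1\}>0$. As $m'>0$ wherever $0<m<1$, both $\theta$ and $\bar s$ are positive. If $0\le V\le1$ and $EV=r$, then F2 gives

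$$E(|Z|V)\le\int_0^\infty\min(r,e^{1-y})\,dy=r\{2+\log(1/r)\}. \tag{A.6}$$

This proves the upper bound on $\bar s$.

Consider the densities $\nu=fm/u$, $\pi=fm'/(u\theta)$ and $\nu_0=f(1-m)/(1-u)$. By F1, $m'/m$ is nonincreasing and $m'/(1-m)$ is nondecreasing. So $\pi$ is stochastically smaller than $\nu$ and larger than $\nu_0$. Also $\nu$ is stochastically larger than $f$, and $\nu_0\le2f$. Writing $N$ and $\Pi$ for the distribution functions of $\nu$ and $\pi$, we obtain

$$N\le\Pi\le2F,\qquad N\le F,\qquad 1/e\le N(\bar s)\le1-1/e. \tag{A.7}$$

The last bounds hold because $\nu$ is log-concave with mean $\bar s$. The ratio $M=\bar F/f$ is nonincreasing on the support of $S$, and $M(0)\le8$.

(a) Put $T_Z(x)=E\{ZI(S>x)\}$, which vanishes outside the support. Fubini's theorem gives the weighted derivative representation (compare Yitzhaki 1996)

$$E\{Zm(S)\}=\int T_Z\,m'=u\theta\int(T_Z/f)\,\pi. \tag{A.8}$$

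For $x\ge0$ in the support, $\log\{1/\bar F(x)\}\le1+x/M(x)$. Then (A.6) gives $|T_Z(x)|/f(x)\le3M(x)+x\le24+x$. By reflection, $|T_Z|/f\le24+|x|$ on the whole support.

Write $S_-=\max(-S,0)$, so that $ES_-\le1/2$. By (A.7),

$$\int|x|\pi\le\int x_+\nu+2ES_-\le\bar s+3ES_-\le\bar s+2.$$

Substitution in (A.8) proves (a).

(b) For the upper bound, (A.7) gives

$$u=\int\bar Fm'\ge u\theta\int M\pi\ge u\theta M(\bar s)/e,$$

so $\theta\le eH$. Next let $F(x_1)=1/(4e)$. Then $x_1\le-3/(4e)$ by F2, and hence

$$E(S\mid S>x_1)\ge T_S(x_1)\ge|x_1|F(x_1)\gtrsim1.$$

On $[x_1,\bar s]$ we therefore have $T_S(x)/f(x)=M(x)E(S\mid S>x)\gtrsim1/H$. By (A.7), this interval has $\pi$-mass at least $1/(2e)$. Since $T_S\ge0$, (A.8) gives $\bar s\gtrsim\theta/H$. Thus $\theta\lesssim H\min(1,\bar s)$.

For the lower bound, fix an interior point $x$ of the support. By F1, $f(y)\ge\bar F(y)f(x)/\bar F(x)$ for $y>x$, and $f(y)\ge F(y)f(x)/F(x)$ for $y<x$. Multiply by $m'(y)$ and integrate by parts to get

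$$\frac1u\int_x^\infty fm'\ge\frac{f(x)\{1-N(x)\}}{\bar F(x)}-\nu(x),\qquad
\frac1u\int_{-\infty}^xfm'\ge\nu(x)-f(x). \tag{A.9}$$

The second inequality also uses $N\le F$. Adding the two at $x=\bar s$ gives $\theta\ge H\{1/e-\bar F(\bar s)\}$, which suffices if $\bar F(\bar s)\le1/4$. Otherwise $H\le4$, and (a) with $Z=S$ gives $\theta\ge\min(1,\bar s)/27$.

(c) The second inequality in (A.9) gives $\nu\le1+\theta$. Hence $N\ge1/(2e)$ on the stated half-line. Since $m'/m$ is nonincreasing,

$$\frac{m'(x)}{m(x)}N(x)\le\int_{-\infty}^x\frac{m'}m\,\nu\le\theta. \qquad ∎$$

### A.3. Proofs of Theorems 4.2 and 4.3

Under C3, $X$ has a density and $P\{0<P(Y>q_\tau\mid X)<1\}>0$. So the fit exists and $f_Y(q_\tau)>0$. Replacing $Y$ by $-Y$ if necessary, assume that $u=1-\tau\le1/2$.

*Proof of Theorem 4.2.* Replacing $X_1$ by $X_1-W^\top\gamma$ changes neither $\beta_1$ nor $\mathbf L_{\tau,1}$. We may therefore assume that $X_1$ is independent of $W$. We may also standardize $X_1$ and choose its sign so that $\beta_1\ge0$. Put

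$$m(x)=P(Y>q_\tau\mid X_1=x),\qquad m_*(x)=E\Lambda(a+b_1x+W^\top b_W).$$

By (3.2), $Em(X_1)=Em_*(X_1)=u$ and $E\{X_1m(X_1)\}=E\{X_1m_*(X_1)\}$. The last two expectations have the signs of $\beta_1$ and $b_1$, respectively. This settles the case $\beta_1=0$, and otherwise gives $b_1>0$.

The function $m$ is the distribution function of $(q_\tau-W^\top\beta_W-\varepsilon)/\beta_1$. Likewise $m_*$ is that of $(U-a-W^\top b_W)/b_1$, where $U$ is standard logistic and independent of $W$. Both have log-concave densities by F1.

Apply Lemma A.1(b) to each, with $S=X_1$. They have the same $\bar s$, and hence the same $H$. Therefore

$$\mathbf L_{\tau,1}/\beta_1=Em_*'(X_1)/Em'(X_1)\asymp1. \qquad ∎$$

*Proof of Theorem 4.3.* By Theorem 4.2 we may take $p\ge2$. After an affine change of variables, $EX=0$ and $\Sigma=I$. Equation (3.2) gives $b\ne0$, because $\operatorname{cov}\{X^\top\beta,I(Y>q_\tau)\}>0$. Put $v=\beta/|\beta|$ and $v_*=b/|b|$, and write

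$$P(Y>q_\tau\mid X)=m(v^\top X),\qquad\Lambda(a+X^\top b)=m_*(v_*^\top X).$$

Project $X$ onto a plane containing $v$ and $v_*$, and continue to call it $X$. Its density $\varphi$ satisfies F3. By (3.2),

$$\psi(x)=\varphi(x)m(v^\top x)/u,\qquad\psi_*(x)=\varphi(x)m_*(v_*^\top x)/u$$

are log-concave probability densities with a common mean $\xi$.

Apply Lemma A.1 to $(v^\top X,m)$ and to $(v_*^\top X,m_*)$, marking the second set of quantities with stars. Then $\bar s=v^\top\xi$, $\bar s_*=v_*^\top\xi$ and $|\mathbf L_\tau|/|\beta|=\theta_*/\theta$. The properties just listed are symmetric in the two pairs, so it suffices to deduce from them that $\theta_*\lesssim\lambda_\tau\theta$. The main step is

$$H_*\lesssim K:=(1+\theta)(1+\bar s). \tag{A.10}$$

Put $\delta=1/(2eK)$, and let $x=(1-\delta)\xi+\delta y$ with $|y|\le1/9$. By F3,

$$\varphi(x)\ge\min\{\varphi(\xi),\varphi(y)\}\gtrsim\varphi(\xi).$$

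Also $v^\top x\ge\bar s-1/\{2e(1+\theta)\}$, so Lemma A.1(c) gives $m(v^\top x)\ge m(\bar s)/e$. Thus $\psi\gtrsim\psi(\xi)$ on a disk of radius $\delta/9$.

Let $\Gamma$ be the covariance matrix of $\psi$, and apply F3 to the standardized version of $\psi$. The envelope gives $|\Gamma^{-1/2}(x-\xi)|\lesssim1$ on the disk, whence $\|\Gamma^{-1/2}\|\lesssim K$. The lower bound in F3 then gives $\eta\asymp1/K$ such that $\psi(\xi+2\eta v_*)\gtrsim\psi(\xi)$. By Lemma A.1(c), $m(\bar s+2\eta)\lesssim m(\bar s)$. Therefore

$$\varphi(\xi+2\eta v_*)\gtrsim\varphi(\xi).$$

On the line $\ell=\{x:v_*^\top x=\bar s_*\}$, which contains $\xi$, the density $\varphi$ is proportional to $\psi_*$. By F3, $\sup\psi_*\lesssim\psi_*(\xi)$, so $\varphi\lesssim\varphi(\xi)$ on $\ell$. Consequently, for $x\in\ell$,

$$\varphi\{(x+\xi)/2+\eta v_*\}\ge\min\{\varphi(x),\varphi(\xi+2\eta v_*)\}\gtrsim\varphi(x).$$

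Integration over $\ell$ gives $f_*(\bar s_*+\eta)\gtrsim f_*(\bar s_*)$. By log-concavity, $\bar F_*(\bar s_*)\gtrsim\eta f_*(\bar s_*)$, which is (A.10).

Lemma A.1(b), and Lemma A.1(a) with $Z=v_*^\top X$, now give

$$\theta_*\lesssim K\min\{1,\theta(26+\bar s)\}.$$

If $\theta\ge1/27$, then $\theta_*\lesssim\theta(1+\bar s)\lesssim\theta\lambda_\tau$. If $\theta<1/27$, then $\bar s\le\theta(26+\bar s)$ forces $\bar s<1$, and so $\theta_*\lesssim\theta$. As $\lambda_\tau\ge\log2$, the proof is complete. ∎

### A.4. Proof of Theorem 5.1

For rare events, logistic regression approaches an exponential tilt (Owen 2007). We need a version in which the covariate distribution may vary.

**Lemma A.2.** *Let $\mu$ be an absolutely continuous measure on $\mathbb R^p$. Let $C_n$ be increasing bounded sets of finite positive measure whose union carries $\mu$. In the $n$th model, let $X$ have law $\mu$ restricted to $C_n$ and normalized, and let $P(Y>q\mid X)=\eta_nm_n(X)$ with $\eta_n\to0$. Suppose that*

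$$\int_{C_n}\binom1x m_n\,d\mu\to\int\binom1x e^{a_0+t^\top x}\,d\mu,$$

*and that $\int e^{b^\top x}d\mu<\infty$ for $b$ near $t$. If $f_Y(q)/P(Y>q)\to\theta\in(0,\infty)$, then $\mathbf L_\tau\to t/\theta$, where $\tau=P(Y\le q)$.*

*Proof.* Write $a=\log\eta_n+a'$. Up to a positive factor and an additive constant, the negative log-likelihood is

$$\int_{C_n}\left\{\eta_n^{-1}\log(1+\eta_ne^{a'+b^\top x})-m_n(x)(a'+b^\top x)\right\}d\mu .$$

Near $(a_0,t)$, dominated convergence shows that these convex functions converge to a strictly convex function minimized at $(a_0,t)$. So their minimizers converge to $(a_0,t)$. Dominated convergence also gives $E\Lambda'(a+X^\top b)/P(Y>q)\to1$. The result follows from (3.3). ∎

(i) Take $C_n=(0,n)$, $q=0$ and $\eta_n=1/n$.

First let $\mu$ be Lebesgue measure on $(0,\infty)$, with $\beta=-1$ and $\varepsilon\sim U(1-n,1)$. Then $m_n(x)=(1-x)_+$, and the normalized measure $m_n\,d\mu$ has mean $1/3$. Thus $t=-3$, $\theta=2$ and $\mathbf L_\tau/\beta\to3/2$.

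Next let $d\mu=e^{-x}dx$ on $(0,\infty)$, with $\beta=1$ and $\varepsilon\sim U(-n,0)$. Then $m_n(x)=x$, and the corresponding mean tends to 2. Thus $t=1/2$, $\theta=1$ and $\mathbf L_\tau/\beta\to1/2$.

(ii) Let $\mu$ have density $e^{x_1}$ on the convex set

$$D=\{x_1>0,\ 0<x_2<x_1+\sqrt{x_1}\}.$$

Take $C_n=D\cap\{x_1<n\}$, $\beta=(-1,0)^\top$, $\varepsilon\sim U(1-n,1)$ and $q=0$. Then C3 holds, $\eta_n=1/n$ and $m_n(x)=(1-x_1)_+$. The ratio $f_Y(0)/P(Y>0)$ is a positive constant $\theta$.

The Laplace transform of $\mu$ is finite exactly on the open set $\{1+t_1+\max(t_2,0)<0\}$. A minimal exponential family with an open natural parameter space attains every mean in the interior of its convex support (Brown 1986, Theorem 3.6). Hence the pair $(a_0,t)$ required by Lemma A.2 exists.

Suppose that $t_2=0$, and put $r(x_1)=e^{a_0+t_1x_1}-(1-x_1)_+$. Under $\mu$, the conditional mean of $x_2$ given $x_1$ is $(x_1+\sqrt{x_1})/2$. The moment equations therefore make $r$ orthogonal to $1$, $x_1$ and $\sqrt{x_1}$.

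The function $r$ is strictly convex on $[0,1]$, positive on $[1,\infty)$, and has integral zero. So on $(0,\infty)$ it is negative exactly on a nonempty interval $(y_1,y_2)$. But then

$$\int r(x_1)(\sqrt{x_1}-\sqrt{y_1})(\sqrt{x_1}-\sqrt{y_2})\,d\mu>0,$$

contradicting orthogonality. Thus $t_2\ne0$, and $\mathbf L_{\tau_n,2}\to t_2/\theta\ne0$.

The density of $X_1$ is $e^{x_1}$ times an increasing function on $(0,n)$. Hence $n-X_1$ is stochastically smaller than a standard exponential variable. This gives $\|\beta\|_\Sigma^2\le2$ and

$$\|\mathbf L_{\tau_n}\|_\Sigma^2\ge\mathbf L_{\tau_n,2}^2\,E\operatorname{var}(X_2\mid X_1)\ge\mathbf L_{\tau_n,2}^2\,(n-1)^2/12.$$

Finally, $1-\tau_n$ is a constant multiple of $1/\{n\mu(C_n)\}$, so $\lambda_{\tau_n}\sim n$. This proves (ii) for all large $n$.

(iii) Fix $q>0$, take $d\mu=x^2dx$ on $C_n=(0,1)$, and let $\sigma\to0$. For a constant $c>0$, uniformly in $x\in(0,1)$,

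$$P(\varepsilon>q+x)\sim c\sigma^3(q+x)^{-3},\qquad f_\varepsilon(q+x)\sim3c\sigma^3(q+x)^{-4}.$$

Put $I_{ij}=\int_0^1x^i(q+x)^{-j}dx$. Lemma A.2 applies with $\theta=3I_{24}/I_{23}$, and with $t$ chosen so that the density proportional to $x^2e^{tx}$ on $(0,1)$ has mean $I_{33}/I_{23}$.

As $q\to0$, we have $I_{23}\sim\log(1/q)$, $I_{33}\to1$ and $3I_{24}\sim1/q$. Hence $t\sim-3\log(1/q)$. The limit $-t/\theta$ of $\mathbf L_\tau/\beta$ is then asymptotic to $3q\log^2(1/q)$, which tends to zero. ∎
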